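# A CURL CRITERION FOR TAME DIFFERENCES OF MONOTONE OPERATORS, WITH APPLICATIONS TO PROXIMAL LINEAR METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal linear methods of DC type split an operator into a monotone part minus a convex subdifferential. We determine which locally bounded tame maps $F:\mathbb R^d\to\mathbb R^d$ have such a splitting. Here tame means definable in a polynomially bounded o-minimal structure, for instance semialgebraic. We prove that $F$ is almost everywhere a difference of two monotone maps if and only if its curl has no singular part and is bounded in $L^2$ on every bounded tame family of surfaces. On each ball, the subtracted map can then be taken to be the gradient of a tame convex function. In the plane, the criterion is simply $\operatorname{curl}F\in L^2_{\rm loc}$. It holds for every tame map that is locally Hölder with exponent larger than $1/2$, and this threshold is sharp for $d\ge2$. Applications to the prox-linear residual and to variational inequalities with a Minty solution are given.

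**Keywords.** Difference of monotone operators; DC functions; Composite functions; O-minimal structure; Proximal linearized algorithm.

**2020 Mathematics Subject Classification.** 47H05, 49J53, 14P10, 65K10, 90C26.

## 1. Introduction and Preliminaries

This paper is concerned with inclusions of the form

$$0\in A(x)-\partial h(x),\tag{1.1}$$

where $A$ is a maximal monotone operator on $\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R$ is convex. A basic example comes from the DC composite problem

$$\min_{x\in\mathbb R^d}\ g(c(x))-h(x)\tag{1.2}$$

studied by Moudafi [1], in which $g$ is convex and $L$-Lipschitz and $c$ has a $\beta$-Lipschitz Jacobian. Adding $\frac{L\beta}{2}\|x\|^2$ to both terms makes the first one convex, so the critical points of (1.2) solve an inclusion (1.1). This form is attractive because of the proximal linear (P-L) scheme

$$\begin{cases}w_k\in\partial h(x_k);\\ x_{k+1}=(I+\lambda A)^{-1}(x_k+\lambda w_k),\end{cases}\tag{1.3}$$

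each step of which is a strongly monotone problem. When $A$ is a subdifferential, (1.3) is the algorithm of [2]. Descent and criticality of cluster points for its composite versions were obtained in [1]. Convergence of the whole sequence for related methods, under Kurdyka–Łojasiewicz assumptions, was proved in [3, 4]. Differences of general maximal monotone operators were considered in [5].

All these works assume that a splitting is given. Their scope therefore depends on which maps have one. In dimension one, Jordan's theorem gives the answer: the functions of locally bounded variation. In any dimension, a Lipschitz map becomes monotone after adding a multiple of the identity. For gradients the question concerns DC functions, for which there are composition and mixing theorems [6, 7] and many known classes [8]. Lipschitz semialgebraic functions of one variable are treated in [9].

Games, saddle problems and fixed-point residuals lead to maps that need be neither Lipschitz nor gradients. The theory of Alberti and Ambrosio [10] provides necessary conditions for such maps. To our knowledge, no characterization was available for $d\ge2$, even for semialgebraic maps.

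We give one in Theorem 4.1. For a locally bounded tame map, the only obstruction is the curl, which must be square integrable on surfaces in the sense of Definition 1.2. Moreover, if the map is a difference of two arbitrary monotone maps, then on each ball it has a splitting of the special form (1.1) with tame terms. The result covers the prox-linear residual proposed at the end of [1] as a basis for Newton-like methods, when the data are tame.

The proof bounds fields of matrices by Hessians of convex functions. Section 2 does this for curl-free maps and for the absolute value of a Jacobian. Section 3 shows that such bounds can be tested on curves for positive semidefinite fields, and on surfaces for skew-symmetric fields. Section 4 combines these results.

Throughout, we fix a polynomially bounded o-minimal structure on the real field and call its definable sets, maps and families *tame*. The semialgebraic and the globally subanalytic sets are the main examples. A property holds *generically* if it holds outside a tame nowhere dense set. A tame set is nowhere dense exactly when it has measure zero. *Curves* and *surfaces* are tame sets of dimension at most one and two. We use $C^k$ cell decomposition, definable choice and the following facts; see [11].

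**(F1)** Let $G$ range over a tame family of uniformly bounded maps, and let $\gamma$ and $S$ range over tame families of curves and surfaces. Then the variation of $G$ along $\gamma$ and the integral over $S$ of the two-dimensional Jacobian of $G|_S$ are uniformly bounded. This follows from uniform finiteness and the area formula.

**(F2)** A tame function of $K$ that tends to zero as $K\to+\infty$ is $O(K^{-\eta})$ for some rational $\eta>0$.

**(F3)** (Preparation theorem [12].) For a tame function $\rho(p,y)$, with $y\in\mathbb R$, there is a finite tame partition of its domain such that, on each piece,
$$\rho(p,y)=a(p)\,|y-\theta(p)|^r\,u(p,y),\qquad \tfrac12<u<\tfrac32 .$$
Here $r$ is a constant, $y\ne\theta(p)$, and $a$, $\theta$, $u$ and $t\mapsto t^r$ are tame.

For a matrix $M$, we write $M^*$ for its transpose, $\|M\|$ for its operator norm, $M[v]=\langle Mv,v\rangle$ and $|M|=(M^*M)^{1/2}$. Recall that the square root preserves the order $\preceq$ on positive semidefinite matrices. The Jacobian of $G$ is $DG$. The letter $C$ denotes constants that may change from line to line. Finally, $\mathcal C$ is the cone of tame Lipschitz convex functions on the whole space.

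**Definition 1.1.** A tame field $M$ of $d\times d$ matrices is *controlled* on a tame set $U$ if there is $h\in\mathcal C$ such that, generically on $U$,
$$\langle Mu,v\rangle^2\le\nabla^2h[u]\,\nabla^2h[v]\qquad\forall u,v\in\mathbb R^d .$$

For symmetric $M$ this means $\pm M\preceq\nabla^2h$. Finite sums and bounded scalar multiples of controlled fields are controlled. It suffices to check control on finitely many sets that cover $U$ generically.

For a skew-symmetric field $W$ and a surface $S$, put $W_S^2=\langle Wu,v\rangle^2$, where $(u,v)$ is an orthonormal basis of the tangent plane of $S$.

**Definition 1.2.** Let $F:\mathbb R^d\to\mathbb R^d$ be tame and locally bounded. Put $W=DF-DF^*$ on the dense open set where $F$ is $C^1$, and $W=0$ elsewhere. We say that $F$ satisfies the *curl condition* if the distributions $\partial_jF_i-\partial_iF_j$ are locally integrable functions and

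$$\sup_{S\in\mathcal S}\int_SW_S^2\,d\mathcal H^2<+\infty\tag{1.4}$$

for every tame family $\mathcal S$ of surfaces contained in a common ball.

## 2. Convex Control of Hessians and Jacobians

Throughout this section, the data may depend tamely on a parameter, with bounds and Lipschitz constants independent of it. Every construction is then tame in the parameter and has uniform constants. Genericity is understood for each value of the parameter.

A *Lipschitz cell* $V$ is given, in some orthonormal coordinates, by
$$a_j(x_1,\dots,x_{j-1})<x_j<b_j(x_1,\dots,x_{j-1}),\qquad j=1,\dots,d.$$
Each wall $a_j$, $b_j$ is either a tame Lipschitz function on $\mathbb R^{j-1}$ or identically infinite, and $a_j<b_j$ whenever the preceding inequalities hold.

Define $\pi_s(x)$ one coordinate at a time. Evaluate $a=a_j$ and $b=b_j$ at the coordinates already found, put $m=(a+b)/2$, and set
$$\pi_s(x)_j=\min\big\{\max\{x_j,\min\{a+s,m\}\},\ \max\{b-s,m\}\big\}.$$
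If a wall is infinite, use $\min\{\max\{x_j,a+s\},b-s\}$. The map $(s,x)\mapsto\pi_s(x)$ is Lipschitz, and $\pi_s(\mathbb R^d)\subset V$ for $s>0$. For each $x\in V$ we have $\pi_s(x)=x$ when $s\ge0$ is small.

Composing with $\pi_s$ shows that a $C^1$ function $u$ with bounded gradient on $V$ is Lipschitz on $V$. If $u$ is tame and $L$-Lipschitz there, then $\inf_{z\in V}(u(z)+L\|\cdot-z\|)$ is a tame Lipschitz extension.

The next lemma is a form of the decompositions of Kurdyka [13] and Pawłucki [14]. We recall Kurdyka's argument.

**Lemma 2.1.** *Every nonempty open subset of the unit sphere contains a finite set $E$ with the following property. Each tame open set is generically a finite union of Lipschitz cells whose last coordinate vector belongs to $E$.*

*Proof.* By compactness, there are $\varepsilon>0$ and a finite set $E$ such that, for any $2d$ unit vectors $\nu_i$, some $e\in E$ satisfies $|\langle e,\nu_i\rangle|>2\varepsilon$ for all $i$.

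Call a $C^1$ hypersurface flat if its unit normal stays within $\varepsilon$ of a fixed unit vector, up to sign. A tame open set is generically a finite union of open sets whose boundaries lie in $2d$ flat hypersurfaces, apart from a set of dimension at most $d-2$. To see this, decompose it into $C^1$ cells, split the base of each open cell so that its two walls are flat, and apply the same assertion to the bases.

For each such set, choose $e\in E$ as above and take a compatible cell decomposition with last direction $e$. Over each open base cell, the set is a union of bands whose finite walls lie in the flat hypersurfaces. These walls have slope at most $1/\varepsilon$. By induction on $d$, the base splits generically into Lipschitz cells, on which the walls are Lipschitz. □

The following rules go back to Hartman [6] and Veselý and Zajíček [7].

**Lemma 2.2.** *(i) Let $\Phi$ have components $g_i-h_i$ with $g_i,h_i\in\mathcal C$, and put $k_\Phi=\sum_i(g_i+h_i)$. Then $k_\Phi+\langle\xi,\Phi\rangle$ is convex for $\|\xi\|\le1$. If $u$ is locally convex and $L$-Lipschitz on an open set containing the range of $\Phi$, then $u\circ\Phi+Lk_\Phi$ is convex. In particular, $\mathcal C-\mathcal C$ is stable under composition.*

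*(ii) A tame Lipschitz function $f$ that agrees at each point with one of finitely many members of $\mathcal C-\mathcal C$ belongs to $\mathcal C-\mathcal C$.*

*Proof.* A continuous function is convex if, near each point, it has a convex minorant touching it there. Indeed, otherwise its difference with some chord has a positive maximum, and no such minorant exists at the last maximizer.

The first assertion of (i) is clear. For the second, use at $x$ the minorant $u(\Phi(x))+\langle\xi,\Phi-\Phi(x)\rangle+Lk_\Phi$, where $\xi$ is a local subgradient of $u$ at $\Phi(x)$.

For (ii), write the given functions as $g_i-h$ with a common $h$. We claim that $f+h+\sum_{i<j}\max\{g_i,g_j\}$ is convex. Let $J$ be the set of indices with $g_i(x)=f(x)+h(x)$. Near $x$ we have $f+h\ge\min_{i\in J}g_i$. The function
$$z\mapsto\min_{i\in J}z_i+\sum_{i<j,\ i,j\in J}\max\{z_i,z_j\}$$
gives the weights $1,1,2,\dots,|J|-1$ to the $z_i$ arranged in increasing order. It is therefore convex and nondecreasing, which supplies the required minorant. □

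We shall use the following form of Auerbach's lemma. From a bounded set of vectors, choose a basis of its span whose volume is at least half the supremum of such volumes. By Cramer's rule, all vectors of the set have coordinates in $[-2,2]$. We call this a *good basis*.

Let $U\subset\mathbb R^{d-1}\times\mathbb R$ be tame. A *section* of $U$ is a tame function $\sigma$ whose graph lies in $U$. For a map $\eta$ on $U$, put $\eta^\sigma(x)=\eta(x,\sigma(x))$, extended by zero outside the domain of $\sigma$.

**Lemma 2.3.** *For a tame map $\eta:U\to\mathbb R^m$, one of the following holds.*

*(a) Over some open box there is a tame family of sections $\sigma_s$, $s>0$, with $\|\eta^{\sigma_s}\|\ge s$.*

*(b) There are sections $\sigma_1,\dots,\sigma_m$ such that, for generic $x$ and all $(x,y)\in U$, the vector $\eta(x,y)$ is a combination of the $\eta^{\sigma_i}(x)$ with coefficients in $[-2,2]$.*

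*Proof.* If the set of $x$ for which $\eta(x,\cdot)$ is unbounded contains a box, definable choice gives (a). Otherwise, for generic $x$, choose tamely a good basis of the range of $\eta(x,\cdot)$. □

We will exclude (a) by integration, an idea familiar from proofs of the Yomdin–Gromov parametrization lemma; see [15].

Let $h\in\mathcal C$ and $H=\nabla^2h$. The set $\{H\neq0\}$ is generically covered by finitely many tame open sets on which $h$ is $C^2$ and a fixed diagonal entry $\mu=H[e]$ is the largest. We call them the *charts* of $h$. On a chart, write points as $(x,y)$, with $y$ the coordinate along $e$, and put $\omega=He/\mu$ and $\Pi=I-e\omega^*$. Then

$$\|\omega\|\le\sqrt d,\quad\|H\|\le d\mu,\quad\mu\,\omega\omega^*\preceq H,\quad\Pi e=0,\quad v=\Pi v+\langle\omega,v\rangle e.\tag{2.1}$$

A matrix $\Pi^*M\Pi$ is regarded as acting on $e^\perp=\mathbb R^{d-1}$. We always remove from a chart the nowhere dense sets on which the generic inequalities in use fail.

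**Theorem 2.1.** *(i) Every tame Lipschitz function on $\mathbb R^d$ belongs to $\mathcal C-\mathcal C$.*

*(ii) For every bounded tame map $G:\mathbb R^d\to\mathbb R^m$, the field $|DG|$ is controlled.*

*Proof.* We prove both statements by induction, the case $d=0$ being trivial.

*Step 1.* Let $Q$ be a tame symmetric field on a tame open set $U$, and let $e$ be a fixed unit vector. Suppose that $Qe=0$ and $\|Qv\|\le\|DGv\|$ for all $v$, where $G$ is bounded, tame and $C^1$. We claim that $Q$ is controlled on $U$.

Take $e$ as the last coordinate vector. For any section $\sigma$, we have generically
$$\|Q^\sigma(v,0)\|=\|Q^\sigma(v,D\sigma\,v)\|\le\|D(G^\sigma)v\|.$$
By (F1) and Fubini's theorem, the integral of $\|D(G^\sigma)\|$ over a box is bounded in tame families of sections. This excludes alternative (a) of Lemma 2.3 for $Q$. Alternative (b) gives $\|Q(x,y)(v,s)\|\le C\|DG'(x)v\|$, where $G'=(G^{\sigma_i})_i$. Taking square roots of matrices yields $\pm Q\preceq|Q|\preceq C|DG'|$. Statement (ii) in dimension $d-1$ proves the claim.

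*Step 2. Proof of (i).* Let $f$ be tame and Lipschitz, and put $M=\nabla^2f$. Cover $\mathbb R^d$ generically by finitely many open sets on which $f$ is $C^2$ and either $M=0$, or $\epsilon M[e]\ge\|M\|/2>0$ for a fixed unit vector $e$ and a fixed sign $\epsilon$. In the second case, the Schur complement
$$Q=M-\frac{(Me)(Me)^*}{M[e]}$$
satisfies $Qe=0$, $\|Qv\|\le3\|D(\nabla f)v\|$ and $\epsilon M\succeq\epsilon Q$. By Step 1 and Lemma 2.1, $\mathbb R^d$ is generically a finite union of Lipschitz cells $V$ on each of which $u=\epsilon f+h$ is locally convex, for some sign $\epsilon$ and some $h\in\mathcal C$.

The walls of $V$ belong to $\mathcal C-\mathcal C$ by induction. By Lemma 2.2(i), so do the components of $\pi:(s,x)\mapsto\pi_s(x)$, and $u\circ\pi_s+Ck_\pi(s,\cdot)$ is convex for $s>0$. Letting $s\to0$ gives $u\circ\pi_0\in\mathcal C-\mathcal C$. Thus $f$ agrees with a member of $\mathcal C-\mathcal C$ on the closure of each cell, and Lemma 2.2(ii) proves (i).

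Together with Lemma 2.1 and Lipschitz extension, this shows that a tame function with bounded gradient on an open set has a controlled Hessian there.

*Step 3.* We claim that for every tame function $P$ with $|P|\le1$, there is $h\in\mathcal C$ such that $\|\nabla P\|\le\|\nabla^2h\|$ generically.

We may work on an open set where $P$ is $C^3$, $\nabla P\ne0$, and $\nabla P/\|\nabla P\|$ is within $1/4$ of a fixed unit vector. Take the set $E$ of Lemma 2.1 within $1/4$ of that vector. Subdivide so that $\partial_e^2P$ has constant sign for each $e\in E$, and pass to a Lipschitz cell $a(x)<y<b(x)$. There $P_y\ge\|\nabla P\|/2$, and $P_y$ is monotone in $y$.

Replacing $(y,P)$ by $(-y,-P)$ if necessary, assume that $P_y$ is nonincreasing. Since $P$ is bounded, $a$ is finite. With $t=y-a(x)$, the function $\delta=tP_y$ takes values in $(0,2]$.

The function $tP$ has bounded gradient and $\partial_y(tP)=P+\delta$. Step 2 therefore proves the claim where $\|\nabla P+\nabla\delta\|\ge P_y/2$. Elsewhere we have $\|\nabla\delta\|\le3P_y$ and $|\delta_y|\ge P_y/2$. There $t\delta$ and $t\sqrt\delta$ have bounded gradients, and
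$$(t\delta)_{yy}-2\sqrt\delta\,(t\sqrt\delta)_{yy}=\frac{t\delta_y^2}{2\delta}\ge\frac{P_y}{8}.$$
Both Hessians are controlled by Step 2, so the claim follows.

*Step 4. Proof of (ii).* Let $Q=|DG|$. By Step 3, there is $h\in\mathcal C$ with $\|Q\|\le\|\nabla^2h\|$. On a chart of $h$, (2.1) gives
$$Q\preceq2\,\Pi^*Q\Pi+2d\,\nabla^2h,\qquad\|Q\Pi v\|\le\|DGv\|+d\,|\langle\nabla\partial_eh,v\rangle|.$$
Since $\partial_eh$ is bounded, Step 1 applies to $\Pi^*Q\Pi$. Hence $Q$ is controlled. □

## 3. Convex Control along Curves and Surfaces

Polynomial boundedness enters in this section. We begin with two facts about integrals in one variable, in which $p$ is a parameter.

**Lemma 3.1.** *(i) Let $\rho(p,y)\ge0$ be tame, with $\sup_p\int\rho\,dy<+\infty$. There is a bounded tame function $P$ such that, for each $p$, $|\partial_yP|\ge\rho$ at all but finitely many $y$. There is also a tame function $m(p)\ge0$ with*
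$$m/C\le\int\rho\,dy\le C\sqrt m .$$

*(ii) Let $b(p,t)$, $t>0$, be a bounded tame map. There is a bounded tame map $\bar b$, which is a step function of $t$ with a bounded number of steps, such that*
$$\sup_p\int_0^{+\infty}\|b-\bar b\|^2\,\frac{dt}{t}<+\infty .$$

*Proof.* Suppose that $a\ge0$ and $\kappa\ge2$ are tame and $a\log\kappa$ is bounded. Applying (F2) to $\sup\{a:\kappa\ge K\}$ gives

$$a\le C\kappa^{-\eta}\quad\text{for some rational }\eta>0.\tag{3.1}$$

(i) By (F3), it suffices to treat a cell on which $t=|y-\theta(p)|$ ranges over an interval $(\alpha,\beta)$ and $\rho$ is comparable to $at^r$, with $a>0$. If $r\ne-1$, use a primitive of $Cat^r$ vanishing at a point of the interval, and take $m=\int at^rdt$. If $r=-1$ and $\beta\le2\alpha$, we can reduce to $r=0$. In the remaining case, (3.1) holds with $\kappa=\beta/\alpha$. Take $P=Ca(t/\alpha)^\eta$ and $m=a$, noting that $a\log\kappa\le C\sqrt a$.

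(ii) We may assume that $b$ is scalar. Cut into intervals on which $b$ is $C^1$, and apply (F3) to $\partial_tb$. On $|\theta|/2\le t\le2|\theta|$, put $\bar b=0$. The rest splits into intervals $(\alpha,\beta)$ on which $b$ is constant, or is monotone with $|\partial_tb|$ comparable to $at^{r-1}$ for new $a>0$ and $r$. In the first case take $\bar b=b$. In the second, put $\bar b=0$ if $\beta\le2\alpha$.

Suppose that $\beta>2\alpha$. If $r>0$, boundedness of $b$ gives $a\beta^r\le C$, so $\bar b=b(\alpha+)$ satisfies $|b-\bar b|\le C(t/\beta)^r$. The case $r<0$ is symmetric. If $r=0$, then (3.1) holds with $\kappa=\beta/\alpha$, and the choice $\bar b=b(\alpha+)$ gives an integral of at most $Ca^2\log^3\kappa\le C$. □

For a positive semidefinite field $Q$ and a curve $\gamma$ with unit tangent $\tau$, write $\int_\gamma Q=\int_\gamma Q[\tau]\,d\mathcal H^1$. For a tame family $\Gamma$ of curves, put
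$$\Gamma(Q)=\sup_{\gamma\in\Gamma}\int_\gamma Q .$$
Since $\nabla^2h[\tau]\le\|\partial_\tau\nabla h\|$, fact (F1) bounds $\Gamma(\nabla^2h)$ uniformly when $h$ ranges over a tame, uniformly Lipschitz family in $\mathcal C$. Here $\nabla^2h$ is set to zero outside the open set where $h$ is $C^2$. The next proposition gives a converse, with a rate.

**Proposition 3.1.** *Let $(Q_K)_{K\ge1}$ be a tame family of positive semidefinite fields. Suppose that $\Gamma(Q_K)\to0$ as $K\to+\infty$ for every tame family $\Gamma$ of curves. Then there are a rational $\varepsilon>0$ and a tame, uniformly Lipschitz family $h_K\in\mathcal C$ such that, for large $K$,*
$$Q_K\preceq K^{-\varepsilon}\nabla^2h_K\quad\text{generically.}$$

*Proof.* We argue by induction on $d$, starting from $d=0$, and omit the index $K$.

Consider lines parallel to a coordinate vector $e_j$. By Lemma 3.1(i) and (F2), the integrals of $Q[e_j]$ on these lines are at most $\theta=K^{-\varepsilon}$ for some $\varepsilon>0$ and all large $K$. Lemma 3.1(i) then gives uniformly bounded functions $P_j$ with $Q[e_j]\le\theta|\partial_jP_j|$ generically. By Theorem 2.1(ii), there is a uniformly Lipschitz family $h\in\mathcal C$ such that $\|Q\|\le\theta\|H\|/d$, where $H=\nabla^2h$.

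On a chart of $h$, put $R=\Pi^*Q\Pi$. Then $\|Q\|\le\theta\mu$, and (2.1) gives

$$Q\preceq2R+2\theta H,\qquad R\preceq2Q+2\theta H.\tag{3.2}$$

Let $v\in\mathbb R^{d-1}$ be a unit vector, let $\tilde v=(v,s)$ be any lift, and put $\tau=\tilde v/\|\tilde v\|$. Note that $\|\tilde v\|\le C+|\langle\omega,\tilde v\rangle|$. We claim that
$$R[v]\le C(Q+\theta H)[\tau].$$
If $|\langle\omega,\tilde v\rangle|\le1$, this follows from (3.2) and $R[v]=R[\tilde v]$. Otherwise $|\langle\omega,\tau\rangle|\ge1/C$, and $R[v]\le C\theta\mu\le C\theta H[\tau]$.

Let $\sigma$ be a section of the chart, $\gamma$ a curve in $\mathbb R^{d-1}$, and $\tilde\gamma$ the graph of $\sigma$ over $\gamma$. Projection does not increase length, so

$$\int_\gamma R^\sigma\le C\int_{\tilde\gamma}Q+C\theta\int_{\tilde\gamma}H.\tag{3.3}$$

The right-hand side tends to zero as $K\to+\infty$, uniformly when $\gamma$ and $\sigma$ range over tame families.

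Apply Lemma 2.3 to $R$. If (a) held for arbitrarily large $K$, we could choose the boxes and sections tamely in $K$. For each such $K$, the left-hand side of (3.3) would be unbounded on segments parallel to the axes, which is impossible. Thus (b) holds for large $K$, and $R\preceq2\sum_iR^{\sigma_i}$. By (3.3), this sum satisfies the hypothesis in dimension $d-1$. The induction hypothesis and (3.2) finish the proof. □

**Corollary 3.1.** *Let $Q$ be a tame positive semidefinite field.*

*(i) If $\Gamma(Q)<+\infty$ for every tame family $\Gamma$, then $Q$ is controlled.*

*(ii) If $\kappa\ge2$ is a tame function and $\Gamma(Q\log\kappa)<+\infty$ for every tame family $\Gamma$, then $\kappa^\varepsilon Q$ is controlled for some rational $\varepsilon>0$.*

*Proof.* For (i), apply Proposition 3.1 to $Q/K$ and fix one large $K$.

For (ii), set $Q=0$ outside a dense tame open set on which $Q$ and $\kappa$ are continuous. The fields $Q_K=Q\,\mathbf 1_{\{\kappa>K\}}$ satisfy $\Gamma(Q_K)=O(1/\log K)$. Hence $Q_K\preceq K^{-2\varepsilon}\nabla^2h_K$ generically, for some $\varepsilon>0$ and all large $K$.

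Almost every translate of a curve meets the exceptional set in a set of zero length. The translates of the members of $\Gamma$ form a tame family, and $Q_K[v]$ is lower semicontinuous for each $v$. Fatou's lemma therefore gives $\Gamma(Q_K)\le C_\Gamma K^{-2\varepsilon}$, with the same $\varepsilon$ for all $\Gamma$. Summing over dyadic $K$ yields $\Gamma(\kappa^\varepsilon Q)<+\infty$, and (i) applies. □

For the rest of this section, $W$ is a tame skew-symmetric field with bounded support that satisfies (1.4) for every tame family of surfaces. It need not be a curl.

**Proposition 3.2.** *There is $h\in\mathcal C$ such that, generically,*
$$\|Wv\|^2\le\|\nabla^2h\|\,\nabla^2h[v]\qquad\forall v\in\mathbb R^d.$$

*Proof.* Fix a coordinate vector $e$, write points as $(x,y)$ accordingly, and put $\zeta=We\in\mathbb R^{d-1}$. It suffices to find a tame function $\rho\ge0$ and $h_1\in\mathcal C$ with

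$$\zeta\zeta^*\preceq\rho\,\nabla^2h_1\ \text{ generically},\qquad\sup_x\int\rho\,dy<+\infty.\tag{3.4}$$

Indeed, Lemma 3.1(i) and Theorem 2.1(ii) then give $h_2\in\mathcal C$ with $\rho\le\|\nabla^2h_2\|$, and we sum over $e$.

We restrict $x$ to a ball containing the projection of the support. Define the possibly infinite, and in general not tame, quadratic form
$$Z(x)[v]=\|v\|^2+\int\langle\zeta(x,y),v\rangle^2\,dy .$$
Applying (1.4) to cylinders $\gamma\times\mathbb R$ shows that $\Gamma(Z)<+\infty$ for every tame family $\Gamma$ of curves in the ball. In particular, $Z$ is finite almost everywhere.

To obtain a tame substitute for $Z$, put
$$n_x(v)=\sup_J\ |J|^{1/2}\inf_{y\in J}|\langle\zeta(x,y),v\rangle|,$$
where $J$ runs over bounded intervals. This function is tame, and $n_x(v)^2\le Z(x)[v]$. For generic $x$, the set $\{v:\|v\|\le1,\ n_x(v)\le1\}$ therefore spans $\mathbb R^{d-1}$. Choose tamely a good basis $(v_i)$ of this set, with dual basis $(\xi_i)$. By homogeneity, $|\langle\xi_i,v\rangle|\le2\max\{\|v\|,n_x(v)\}$. Thus
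$$Z_0:=\sum_i\xi_i\xi_i^*\preceq CZ,$$
and $Z_0$ is controlled by Corollary 3.1(i).

Write $\zeta=\sum_iz_i\xi_i$, where $z_i=\langle\zeta,v_i\rangle$. Cut the bounded range of $y$ tamely into intervals on which all $|z_i|$ are monotone. Let $t$ be the distance to the nearest endpoint, and treat the two halves of each interval separately. Monotonicity and $n_x(v_i)\le1$ give $tz_i^2\le1$. We may thus apply Lemma 3.1(ii) to $b=\sqrt t\,z$, extended by zero. We can assume that $\bar b=0$ on every step $(\alpha,\beta)$ with $\beta<2\alpha$.

On a step, put $\bar\xi(x)=\sum_i\bar b_i\xi_i$ and $\rho_0=\|b-\bar b\|^2/t$. The integrals of $\rho_0$ are uniformly bounded, and the Cauchy–Schwarz inequality gives

$$\zeta\zeta^*\preceq\frac2t\,\bar\xi\bar\xi^*+2\rho_0Z_0,\qquad\frac1t\,\bar\xi\bar\xi^*\preceq2\zeta\zeta^*+2\rho_0Z_0.\tag{3.5}$$

Integrating the second inequality over the step gives $\bar\xi\bar\xi^*\log\kappa\preceq CZ$, where $\kappa=\beta/\alpha$. Hence, generically, either $\bar\xi=0$ or $2\le\kappa<+\infty$.

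In the first case, (3.5) gives (3.4) on the step with $\rho=\rho_0$. In the second, $\kappa^\varepsilon\bar\xi\bar\xi^*$ is controlled by Corollary 3.1(ii). Then (3.5) gives (3.4) on the step with $\rho=\rho_0+\kappa^{-\varepsilon}/t$, because $\kappa^{-\varepsilon}\log\kappa$ is bounded. The number of steps is bounded, so the proof is complete. □

**Theorem 3.1.** *The field $W$ is controlled.*

*Proof.* We argue by induction on $d$. For $d\le1$ we have $W=0$. Take $h$ from Proposition 3.2, multiply it by $\sqrt d$, and put $H=\nabla^2h$. On each chart of $h$,

$$\|Wv\|^2\le\mu H[v].\tag{3.6}$$

Let $W'=\Pi^*W\Pi$. Skew-symmetry gives
$$\langle(W-W')u,v\rangle=\langle\omega,u\rangle\langle We,v\rangle-\langle\omega,v\rangle\langle We,u\rangle .$$
By (2.1) and (3.6), the square of this expression is at most $4H[u]H[v]$. Thus $W-W'$ is controlled. Replacing $v$ by $v-su$ and minimizing over $s$, we also get

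$$\langle(W-W')u,v\rangle^2\le4\Delta(u,v),\qquad\Delta(u,v):=H[u]\min_sH[v-su].\tag{3.7}$$

Here $\Delta$ is the Gram determinant for $H$.

It remains to control $W'$. Let $S$ be a surface in $\mathbb R^{d-1}$, $\sigma$ a section of the chart, and $\tilde S$ the graph of $\sigma$ over $S$. At almost every point, choose an orthonormal tangent basis $(u,v)$ of $S$ whose lifts $\tilde u,\tilde v$ to $\tilde S$ satisfy $\langle\omega,\tilde u\rangle=0$. Then $\tilde u=\Pi u$. With $q=|\langle\omega,\tilde v\rangle|$, the area $J$ spanned by $\tilde u$ and $\tilde v$ satisfies $1\le J\le C(1+q)$.

Let $H_{\tilde S}$ be the restriction of the quadratic form $H$ to the tangent plane, so that $\det H_{\tilde S}=\Delta(\tilde u,\tilde v)/J^2$. We claim that

$$\langle W'u,v\rangle^2\le C\big(W_{\tilde S}^2+\det H_{\tilde S}\big).\tag{3.8}$$

If $q\le1$, this follows from (3.7) and $\langle W'u,v\rangle=\langle W'\tilde u,\tilde v\rangle$. If $q>1$, the inequality $H\succeq\mu\omega\omega^*$ gives $\Delta(\tilde u,\tilde v)\ge\mu q^2H[\tilde u]$. Together with (3.6), this yields
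$$\langle W'u,v\rangle^2\le C\|W\tilde u\|^2\le C\mu H[\tilde u]\le C\det H_{\tilde S}.$$

Now $\det H_{\tilde S}$ is at most the two-dimensional Jacobian of $\nabla h$ on $\tilde S$. Since $J\ge1$, it follows from (3.8), (1.4) and (F1) that $(W')^\sigma$ satisfies (1.4) in $\mathbb R^{d-1}$, uniformly over tame families of sections.

Testing on squares parallel to the coordinate planes excludes alternative (a) of Lemma 2.3 for $W'$; when $d=2$, we simply have $W'=0$. Hence $W'$ is a combination, with bounded coefficients, of finitely many fields $(W')^{\sigma_i}$. These have bounded support and are controlled by the induction hypothesis. □

## 4. The Curl Criterion and the P-L Method (1.3)

Throughout this section, $F:\mathbb R^d\to\mathbb R^d$ is tame and locally bounded. We first pass from a generic bound on $DF$ to monotonicity.

**Lemma 4.1.** *Suppose that the distributions $\partial_jF_i-\partial_iF_j$ are locally integrable functions and that $DF$ is controlled on an open ball $\Omega$. Then there is $h\in\mathcal C$ such that $F+\nabla h$ is monotone on a dense tame open subset of $\Omega$.*

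*Proof.* Let $\Sigma$ be a nonempty closed tame nowhere dense set outside which $F$ is $C^1$. By (F1), $F$ has locally bounded variation. Up to an $\mathcal H^{d-1}$-null set, $\Sigma$ is a finite union of $C^2$ hypersurfaces, with unit normal $\nu$. The distributional Jacobian of $F$ is therefore
$$DF\,dx+(F^+-F^-)\nu^*\,\mathcal H^{d-1}|_\Sigma,$$
where $F^\pm$ are the one-sided traces; see [16, Chapter 3]. By assumption, the second term is symmetric. Its density on $\Omega$ is thus $s\nu\nu^*$, with $|s|\le2\sup_\Omega\|F\|$.

By Theorem 2.1(i), $\operatorname{dist}(\cdot,\Sigma)=g_1-h_1$ with $g_1,h_1\in\mathcal C$. The gradient of the distance jumps by $2\nu$ across $\Sigma$. Hence the distributional Hessian of $g_1$ is at least $2\nu\nu^*\mathcal H^{d-1}|_\Sigma$.

Let $h_0$ control $DF$ on $\Omega$, and put $h=h_0+(\sup_\Omega\|F\|)\,g_1$. The symmetric part of the distributional Jacobian of $F+\nabla h$ is positive semidefinite in $\Omega$. By mollification, $F+\nabla h$ is monotone on its points of continuity in $\Omega$. □

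We can now prove the main result.

**Theorem 4.1.** *For a tame, locally bounded map $F:\mathbb R^d\to\mathbb R^d$, the following are equivalent.*

*(i) $F=A_1-A_2$ almost everywhere, for some monotone maps $A_1,A_2:\mathbb R^d\to\mathbb R^d$, not assumed tame.*

*(ii) $F$ satisfies the curl condition.*

*(iii) For every open ball, there is a tame Lipschitz convex function $h$ such that $F+\nabla h$ is monotone on a dense tame open subset of the ball.*

*Proof.* (i)⇒(ii). Let $\mathcal S$ be a tame family of surfaces in a closed ball $\Omega$. We first show that every smooth monotone map $A$ satisfies

$$\int_S(DA-DA^*)_S^2\,d\mathcal H^2\le C\sup_\Omega\|A\|^2\qquad\forall S\in\mathcal S,\tag{4.1}$$

where $C$ does not depend on $A$. We may assume that $\|A\|\le1$ on $\Omega$.

By cell decomposition and Lemma 2.1, each $S$ is, up to a curve, a union of boundedly many uniformly Lipschitz $C^1$ graphs over open subsets of coordinate planes. Extend their parametrizations to $\mathbb R^2$ and compose with the projection onto $\Omega$. This gives a tame family of uniformly Lipschitz maps $\phi:\mathbb R^2\to\Omega$. By Theorem 2.1(i) and Lemma 2.2(i), there are uniformly Lipschitz functions $k_\phi$ such that $k_\phi+\langle\xi,\phi\rangle$ is convex for $\|\xi\|\le1$.

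Mollify $\phi$ and $k_\phi$ with the same kernel, which preserves the range condition, the Lipschitz bounds and this convexity. Put
$$a=D\phi^*(A\circ\phi)+\nabla k_\phi .$$
This planar field is bounded by a constant $C_0$. Its Jacobian is $D\phi^*DA\,D\phi$ plus a symmetric positive semidefinite matrix. Hence $a$ is monotone, and
$$\operatorname{curl}a=\langle(DA-DA^*)\partial_1\phi,\partial_2\phi\rangle .$$

We now use an area bound of the kind found in [10]. For $\varepsilon>0$, the map $a+\varepsilon I$ is injective. Its Jacobian determinant equals the determinant of the symmetric part plus $(\operatorname{curl}a)^2/4$. It maps the disc of radius $r$ about the origin into the disc of radius $C_0+\varepsilon r$. Letting $\varepsilon\to0$ and then $r\to+\infty$, we obtain
$$\int_{\mathbb R^2}(\operatorname{curl}a)^2\le4\pi C_0^2 .$$
Remove the mollification by Fatou's lemma. Since the area factor of a graph is at least one, (4.1) follows.

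The maps $A_1$ and $A_2$ are locally bounded, and their mollifications are monotone. Apply (4.1) to these mollifications. Fatou's lemma, on the open set where $F$ is $C^1$, gives (1.4). Taking squares parallel to the coordinate planes in (4.1) and using Fubini's theorem shows that the curls of the mollifications of $F$ are bounded in $L^2_{\rm loc}$. Hence the distributional curl of $F$ belongs to $L^2_{\rm loc}$.

(ii)⇒(iii). Fix an open ball $\Omega$. By Theorem 3.1, $W=DF-DF^*$ is controlled on $\Omega$ by some $h_0\in\mathcal C$. Apply Theorem 2.1(ii) to $G=(F\mathbf 1_\Omega,\nabla h_0)$. It shows that
$$M=\big(DF^*DF+(\nabla^2h_0)^2\big)^{1/2}$$
is controlled on $\Omega$. Moreover, $M\succeq\nabla^2h_0$ and $\|DFv\|\le\|Mv\|$.

At a generic point, take an orthonormal eigenbasis $(e_j)$ of $M$, with eigenvalues $m_j$. Then
$$|\langle DFe_i,e_j\rangle|\le m_i$$
and
$$|\langle DFe_i,e_j\rangle|\le|\langle DFe_j,e_i\rangle|+|\langle We_i,e_j\rangle|\le m_j+\sqrt{m_im_j}.$$
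Use the first bound if $m_i\le m_j$ and the second otherwise. In both cases $|\langle DFe_i,e_j\rangle|\le2\sqrt{m_im_j}$. Therefore
$$\langle DFu,v\rangle^2\le4d^2M[u]M[v].$$
Thus $DF$ is controlled on $\Omega$, and Lemma 4.1 applies.

(iii)⇒(i). For $n\ge0$, let $h_n$ correspond to the ball $\|x\|<n+2$. For $n\ge1$, put
$$\tilde h_n=\max\big\{0,\ h_n+C_n\big(\|x\|^2-(n-\tfrac12)^2\big)\big\}.$$
If $C_n$ is large, this convex function vanishes for $\|x\|\le n-1$ and equals its second argument for $n\le\|x\|\le n+2$. The sum $h=h_0+\sum_{n\ge1}\tilde h_n$ is locally finite. The symmetric part of the distributional Jacobian of $F+\nabla h$ is positive semidefinite on $\mathbb R^d$, so this map is monotone on a set of full measure. A maximal monotone extension has dense domain, hence full domain. Take for $A_1$ a selection of it, and for $A_2$ a selection of $\partial h$. □

**Corollary 4.1.** *A tame, locally bounded map $F:\mathbb R^2\to\mathbb R^2$ is almost everywhere a difference of two monotone maps if and only if the distribution $\partial_1F_2-\partial_2F_1$ belongs to $L^2_{\rm loc}$.*

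For instance, the saddle field $(\partial_1f,-\partial_2f)$ of a tame locally Lipschitz function on $\mathbb R^2$ has a splitting exactly when $\partial_1\partial_2f\in L^2_{\rm loc}$. For $f=|x_1-x_2|^p$ with rational $p\ge1$, this means $p>3/2$.

In higher dimensions, surfaces cannot be replaced by volumes. The map $F=((x_2^2+x_3^2)^{1/4},0,0)$ has curl in $L^2_{\rm loc}(\mathbb R^3)$, but violates (1.4) on the plane $x_3=0$.

**Corollary 4.2.** *Every tame map $F:\mathbb R^d\to\mathbb R^d$ that is locally Hölder with exponent $\alpha>1/2$ satisfies the conditions of Theorem 4.1. For every $d\ge2$, this fails for $\alpha=1/2$.*

*Proof.* Cut the members of a tame family of curves in a ball into boundedly many uniformly Lipschitz graphs over intervals. We can arrange that, on each interval, every component $\varphi$ of $F$ is $C^1$ and monotone, with $|\varphi'|$ monotone. If $t$ is the distance to the endpoints, then $t|\varphi'|\le Ct^\alpha$. Since $\alpha>1/2$, the integrals of $|\varphi'|^2$ are uniformly bounded.

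By Corollary 3.1(i), $DF^*DF+I$ is controlled on the ball. So is $DF$, because $|\langle DFu,v\rangle|\le\|DFu\|\,\|v\|$. Since $F$ is continuous, its distributional Jacobian has no jump part, and Lemma 4.1 applies.

The map $(\sqrt{|x_2|},0,\dots,0)$ is $1/2$-Hölder and violates (1.4). □

We turn to the maps associated in [1] with the composite envelope; see also [17]. Let $\ell:\mathbb R^m\to\mathbb R$ be convex and Lipschitz, let $g$ be proper, closed and convex on $\mathbb R^d$, and let $c:\mathbb R^d\to\mathbb R^m$ have a locally Lipschitz Jacobian. For $\lambda>0$, put
$$S_\lambda(x)=\arg\min_u\Big(\ell\big(c(x)+Dc(x)(u-x)\big)+g(u)+\frac1{2\lambda}\|u-x\|^2\Big),\qquad R_\lambda(x)=\frac{x-S_\lambda(x)}\lambda .$$

The residual $R_\lambda$ can lie exactly on the threshold of Corollary 4.2. Take $d=2$, $\ell=|\cdot|$, $c(x)=\|x\|^2/2$, $g(u)=-u_1$ and $\lambda=1/2$. For $x\neq0$ we have $R_\lambda(x)=yx-e_1$, where $y$ is the projection of $1+x_1/\|x\|^2$ onto $[-1,1]$. Its values at $(0,s)$ and $(-s^2,s)$ differ by a quantity of order $s$. The mechanism is that of Robinson's non-Lipschitz example in parametric programming [18]. Nevertheless, a splitting exists.

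**Corollary 4.3.** *If $\ell$, $g$ and $c$ are as above and tame, then $R_\lambda$ satisfies the conditions of Theorem 4.1 for every $\lambda>0$.*

*Proof.* Write $u=S_\lambda(x)$. The optimality condition and definable choice give a bounded tame map $y(x)$ with
$$y\in\partial\ell\big(c(x)+Dc(x)(u-x)\big),\qquad\frac{x-u}\lambda-Dc(x)^*y\in\partial g(u).$$
In particular, $u=\operatorname{prox}_{\lambda g}(x-\lambda Dc(x)^*y)$ is locally bounded.

Take $x,x'$ in a fixed ball, with corresponding $u,u',y,y'$. Add the monotonicity inequalities for $\partial\ell$ and $\partial g$. The terms $\langle y-y',Dc(x)(u-u')\rangle$ cancel, leaving
$$\|u-u'\|^2\le C\|x-x'\|\big(\|u-u'\|+\|y-y'\|\big).$$
Thus $R_\lambda$ is continuous, and generically $\|DR_\lambda\tau\|^2\le C(1+\|Dy\,\tau\|)$ for unit vectors $\tau$. By (F1) and Corollary 3.1(i), $DR_\lambda^*DR_\lambda+I$ is controlled on the ball. We conclude as in Corollary 4.2. □

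Finally, the splitting makes (1.3) available for variational inequalities whose operator is neither monotone nor Lipschitz. The convergence argument below is the usual one for nonsmooth Bregman distances; compare [19].

**Theorem 4.2.** *Let $F$ be continuous and tame, and suppose that it satisfies the curl condition. Let $X$ be a nonempty compact convex set with normal cone $N_X$, and let $h$ be given by Theorem 4.1(iii) on an open ball containing $X$. Then $A=F+\partial h+N_X$ is maximal monotone.*

*Run (1.3) from $x_0\in X$ with any $\lambda>0$, choosing $w_{k+1}\in\partial h(x_{k+1})$ so that*

$$w_k-w_{k+1}+\frac{x_k-x_{k+1}}\lambda\in F(x_{k+1})+N_X(x_{k+1}).\tag{4.2}$$

*Suppose that there is a Minty solution, that is, a point $x^*\in X$ with $\langle F(x),x-x^*\rangle\ge0$ for all $x\in X$. Then $\sum_k\|x_{k+1}-x_k\|^2<+\infty$, and every cluster point $\bar x$ satisfies $0\in F(\bar x)+N_X(\bar x)$.*

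*Proof.* The set $\partial h(x)$ is the convex hull of the limits of gradients taken along any set of full measure. Since $F$ is continuous, $F+\partial h$ is monotone on the ball, and so $A$ is monotone. For every $z$, the continuous self-map $x\mapsto\operatorname{prox}_{\lambda(h+\delta_X)}(z-\lambda F(x))$ of $X$ has a fixed point, where $\delta_X$ is the indicator function. Hence $I+\lambda A$ is onto and $A$ is maximal. The choice (4.2) is possible by the definition of $x_{k+1}$.

Put $\psi=h+\|\cdot\|^2/(2\lambda)$ and $z_k=w_k+x_k/\lambda\in\partial\psi(x_k)$. The sequence $(z_k)$ is bounded, and (4.2) reads

$$\langle F(x_{k+1}),u-x_{k+1}\rangle\ge\langle z_k-z_{k+1},u-x_{k+1}\rangle\qquad\forall u\in X.\tag{4.3}$$

Let $E_k=\psi(x^*)-\psi(x_k)-\langle z_k,x^*-x_k\rangle\ge0$. Strong convexity and (4.3) with $u=x^*$ give
$$E_k-E_{k+1}\ge\frac{\|x_{k+1}-x_k\|^2}{2\lambda}+\langle z_k-z_{k+1},x_{k+1}-x^*\rangle\ge\frac{\|x_{k+1}-x_k\|^2}{2\lambda}.$$
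This proves summability.

If $x_{k_\nu}\to\bar x$, then $x_{k_\nu+j}\to\bar x$ for each fixed $j$. Sum (4.3) over $n$ consecutive indices starting at $k_\nu$ and let $\nu\to+\infty$. We obtain
$$n\,\langle F(\bar x),u-\bar x\rangle\ge-2\sup_k\|z_k\|\,\|u-\bar x\|.$$
Dividing by $n$ and letting $n\to+\infty$ finishes the proof. □

**Remark 4.1.** Theorem 4.1 is an existence result, and we have not estimated the cost of computing $h$ from a semialgebraic description of $F$. Such an estimate would be needed to turn Theorem 4.2 into a complexity bound. Polynomial boundedness was used in Section 3, and we do not know whether the curl condition remains sufficient in o-minimal structures containing the exponential function. It would also be interesting to use the splitting of Corollary 4.3 to globalize the Newton-like methods for $R_\lambda$ suggested in [1].
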